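# Forecasting the Hold-Out Error for Subset of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hold-out tells how sparse regularized least-squares (RLS) performs with fewer training examples and basis vectors than we have. In this paper, we ask how it would perform with more. The task is to forecast, from a small sample, the expected squared error obtained with $M$ examples, $n$ random basis vectors, and regularization parameter $\lambda$. We assume a bounded kernel, $M\ge2n$, $1\le\lambda\le M/n$, and fourth-moment conditions on the target and the noise. These conditions cover targets of bounded norm and Gaussian process targets, and the input distribution is arbitrary. For each sufficiently small fixed accuracy and all large $n$, the worst-case number of examples needed is $\Theta(n+M/(\lambda\log n))$. Thus, the training set can be extrapolated by a factor that is logarithmic in the size of the basis, whereas the basis cannot be extrapolated by any fixed factor. Asymptotically, the forecast costs no more than training sparse RLS once with the small sample.

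## 1 Introduction

We consider regularized least-squares (RLS), or kernel ridge regression, with the subset of regressors approximation. This method, also called sparse RLS or Nyström regression, fits all $m$ training examples but builds its predictor from only $n$ of them, the basis vectors. It is trained in $O(mn^2)$ time.

The performance of sparse RLS is usually measured by hold-out. Pahikkala, Suominen, Boberg, and Salakoski [1] showed how to remove a set of examples, including the basis vectors among them, from a trained learner in time independent of $m$. Their algorithm was improved in [2]. Such methods evaluate learners that are smaller than the trained one. A decision to collect more data or enlarge the basis, however, depends on the performance of a larger learner.

Can that performance be estimated before the data exist? One approach is to use risk bounds [3,4], but these do not determine the value of the error. Another is to extrapolate a measured error curve, which is ill-posed already for population ridge regression [5].

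A third approach comes from the unseen species problem of Good and Toulmin [6]. Orlitsky, Suresh, and Wu [7] showed that $m$ observations predict the number of species among order $m\log m$ further ones, and that this is optimal. For the kernel that only tests equality, an unseen species is an input orthogonal to every basis vector. One might therefore expect order $n/\log n$ examples to describe a basis of size $n$. In regression, Kong and Valiant [8] estimated the error of the best linear predictor from a sublinear sample under distributional assumptions on the inputs. They also showed that this fails without control of the covariance or of the norm of the predictor. These results do not cover a learner whose hypothesis space is spanned by a future sample.

In this paper, we determine the sample complexity of forecasting for sparse RLS. Under the assumptions of Section 2, it is

$$\Theta\!\left(n+\frac{M}{\lambda\log n}\right)$$

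for $M$ training examples. Both terms differ from what the species problem suggests. There is no logarithmic saving in the first, and the saving in the second is $\log n$ however large $M$ is.

Our estimator combines polynomial approximation [7,8], preconditioning with a subsample [9], and linear combinations of estimates from several sample sizes [10]. One of the lower bounds uses moment matching, as in [11]. Both rest on a property particular to the subset of regressors: an example of negligible norm has a negligible effect on the loss, but as a basis vector it contributes a whole direction.

## 2 Sparse Regularized Least-Squares and Its Expected Error

Let $k$ be a kernel with $k(x,x)\le1$ and feature space $\mathcal F$. We write $\phi$ and $\phi_i$ for the feature vectors of $x$ and $x_i$, and $\Sigma=\mathbb E\phi\phi^{\mathrm T}$. The examples are independent and identically distributed (i.i.d.), so we may take the random basis to be $B=\{1,\dots,n\}$.

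Let $\Pi$ be the orthogonal projection onto the span of the basis vectors, and put $\psi=\Pi\phi$ and $\Sigma_B=\Pi\Sigma\Pi$. Sparse RLS minimizes $\sum_{i\le M}(y_i-\phi_i^{\mathrm T}v)^2+\lambda\|v\|^2$ over this span. Its predictor is

$$h(x)=\psi^{\mathrm T}G\sum_{i\le M}y_i\psi_i,\qquad G=(C+\lambda I)^{-1},\qquad C=\sum_{i\le M}\psi_i\psi_i^{\mathrm T}.\tag{1}$$

Matrices built from the $\psi_i$ act on the span, and $C_\Upsilon$ is the sum in (1) restricted to an index set $\Upsilon$. Throughout, we assume

$$M\ge2n,\qquad \lambda\ge1,\qquad \mu:=M/\lambda\ge n.\tag{2}$$

We call a problem *admissible* if $y=w^{\mathrm T}\phi+\xi$, the pairs $(x_i,\xi_i)$ are i.i.d. and independent of $w$, and

$$\mathbb E(w^{\mathrm T}v)^4\le3\|v\|^4\ \text{ for all }v\in\mathcal F,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^4\mid x]\le3.\tag{3}$$

For example, $w$ may be a fixed vector in the unit ball, or a standard Gaussian vector as in Gaussian process regression. The distributions are unknown to the forecaster. The quantity to be forecast is the expected hold-out error for the actual target,

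$$R=\mathbb E\big[(y-h(x))^2\mid w\big].$$

An estimator $\widehat R$ has *accuracy* $\delta$ if $\Pr(|\widehat R-R|\le\delta)\ge3/4$ for every admissible problem, where the probability is over $w$ and the sample. Let $m^*$ be the least number of examples with which this is possible.

**Theorem 1.** *Assume (2), $0<\delta\le10^{-4}$, and $n\ge n_0(\delta)$. Then, with absolute constants $c,c'>0$,*

$$c\left(n+\frac{M}{\lambda\log n}\right)\le m^*\le n+c'\log^2(1/\delta)\,\frac{M}{\lambda\log n}.$$

The upper bound is proved in Section 3 and the lower bound in Section 4. We first introduce notation and three lemmas.

We take $n$ to be large. The symbol $\lesssim$ hides constants and fixed powers of $\log n$, whereas $O(\cdot)$ hides only constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_q$ is the Schatten norm. Functions of $x$ carry the $L^2$ norm of the input distribution.

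The proofs are written for finite-dimensional $\mathcal F$, and no bound depends on the dimension. For separable $\mathcal F$, read $w$ as a linear map into $L^4$ satisfying (3). The random vectors whose norms we take are then Hilbert–Schmidt images of $w$ and the noise, and Lemma 1 passes to the limit along finite-rank projections.

Let $\zeta=(w,\xi_1,\xi_2,\dots)$. If $V=N\zeta$ for a matrix $N$ determined by the inputs, we call $N$ the *coefficient matrix* of $V$ and write $[V]=\|N\|$ and $[V]_q=\|N\|_q$. By (3), the fourth moment of $a^{\mathrm T}\zeta$ given the inputs is $O(\|a\|^4)$. The singular value decomposition therefore gives, conditionally on the inputs,

$$\mathbb E\|V\|^2=O([V]_2^2),\qquad \mathbb E(\zeta^{\mathrm T}N\zeta)^2=O(\|N\|_1^2).\tag{4}$$

We also use the Efron–Stein inequality [13, Theorem 3.1]: a function $\Gamma$ of independent variables satisfies $\operatorname{Var}\Gamma\le\sum_i\mathbb E(\Gamma-\Gamma_i)^2$ whenever $\Gamma_i$ does not depend on the $i$th variable.

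**Lemma 1.** *Let $S=\sum_iz_iz_i^{\mathrm T}$ for i.i.d. vectors of norm at most one, and let $\bar S=\mathbb ES$ have rank or trace at most $n$. For $L\ge9$, put*

$$Z=\|(\bar S+LI)^{-1/2}(S-\bar S)(\bar S+LI)^{-1/2}\|.$$

*Then $\Pr(Z>u)\le16ne^{-Lu/5}$ for $u\ge1/2$.*

*Proof.* The intrinsic Bernstein inequality [12, Theorem 7.7.1] applies to a sum of independent centered symmetric matrices of norm at most $b$ whose variance is dominated by $V$. For $u\ge\|V\|^{1/2}+b/3$, it bounds each of the two tails by

$$4\,\frac{\operatorname{tr}V}{\|V\|}\exp\left(-\frac{u^2/2}{\|V\|+bu/3}\right).$$

Take $b=1/L$, and let $V$ be $L^{-1}\bar S(\bar S+LI)^{-1}$ with its largest eigenvalue raised to $1/L$. Then $\operatorname{tr}V/\|V\|\le2n$, and the claim follows. □

Unless stated otherwise, $L=100\log n$. Writing $W=1+Z$, we have

$$S\preceq W(\bar S+LI),\qquad\text{and}\qquad \bar S\preceq2S+LI\ \text{ if }Z\le1/2.\tag{5}$$

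Moreover, $\Pr(Z>1/2)=O(n^{-9})$, and $Z$ is stochastically dominated by $1/2$ plus an exponential variable of mean $5/L$. Hence $\mathbb EW^q\le2^q$ for $1\le q\le L/10$. The same holds for the larger $W$ from two applications of the lemma.

Next, we center the labels with the predictor fitted to the basis examples alone. Let

$$G_0=(C_B+I)^{-1},\qquad v_0=G_0\sum_{i\in B}y_i\phi_i,\qquad \bar y_i=y_i-\psi_i^{\mathrm T}v_0,$$

where $G_0$ acts on all of $\mathcal F$. Since $w-v_0=G_0(w-\sum_B\xi_i\phi_i)$, its coefficient matrix $N_0$ satisfies $N_0N_0^{\mathrm T}=G_0$. In particular, $[v_0]\le2$ and $[\bar y_i]\le2$. Put

$$\kappa_0=n\|G_0^{1/2}\Sigma G_0^{1/2}\|,\qquad \kappa=M\|G^{1/2}\Sigma_BG^{1/2}\|.$$

Apply Lemma 1 and (5), with an arbitrary $L'\ge9$, to the basis vectors and to the vectors $\psi_i/\sqrt\lambda$, $i\notin B$. The events $\kappa_0>L'$ and $\kappa>2L'$ then have probability at most $16ne^{-L'/10}$ each. Thus, for fixed $q$, the $q$th moments of $\kappa_0$ and $\kappa$ are $O(\log^qn)$. For $\kappa$, this also holds conditionally on any basis.

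Let $\Phi_\Upsilon$ have rows $\phi_i^{\mathrm T}$ and let $\bar Y_\Upsilon$ have entries $\bar y_i$, $i\in\Upsilon$. Then $[\bar Y_\Upsilon]\le1+\|\Phi_\Upsilon N_0\|$ and $\|\Phi_BN_0\|\le1$. For a set $\Upsilon$ of $j$ examples outside $B$, applying (5) to the vectors $\sqrt{n/\max(j,n)}\,G_0^{1/2}\phi_i$ gives

$$\|\Phi_\Upsilon N_0\|^2\le W(\kappa_0+L)\max(j,n)/n.\tag{6}$$

The next lemma avoids the logarithms in these bounds by holding out two examples.

**Lemma 2.** *We have $\mathbb E\operatorname{tr}\big((\Sigma G_0)^2\big)\le16/n$ and $\mathbb E\operatorname{tr}\big((\Sigma_BG)^2\big)\le64n/M^2$.*

*Proof.* The second quantity is $\mathbb E(\psi^{\mathrm T}G\psi')^2$ for two new examples. By the Sherman–Morrison formula, adding either example to $C$ divides $\psi^{\mathrm T}G\psi'$ by a number in $[1,2]$. Add both, and call the new inverse $G'$. The matrix $(\psi_i^{\mathrm T}G'\psi_j)_{i,j\notin B}$ is a contraction of rank at most $n$, so its squared entries sum to at most $n$. It has at least $M^2/4$ identically distributed off-diagonal entries, which gives the bound. For $G_0$, the same argument uses a contraction of order $n+2$ and gives $16/(n+1)$. □

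By (1), the residual function $e=w^{\mathrm T}\phi-h$ is

$$e=\phi^{\mathrm T}(w-v_0)-\psi^{\mathrm T}G^{1/2}\beta,\qquad \beta=G^{1/2}\Big(\sum_{i\le M}\bar y_i\psi_i-\lambda v_0\Big).\tag{7}$$

Put $X=\|\Sigma_B^{1/2}G^{1/2}\|_4^2\,[\beta]_4^2$, and let $R_B$ be the expected error given $w$ and the basis examples.

**Lemma 3.**

1. *$\mathbb EX=O(1)$, $\mathbb E\|e\|^2=O(1)$, and $\mathbb EX^4\lesssim1$.*
2. *$\mathbb E(R_B-R)^2\lesssim1/n$.*
3. *If all labels lie in $[-1,1]$, then $R_B=O(\log n)$ for every basis.*

*Proof.* Let $\Upsilon$ index the training examples outside $B$. The matrix with columns $G^{1/2}\psi_i$ is a contraction. Hence the coefficient matrix of $\beta$ is a contraction times $\Phi_\Upsilon N_0$, plus a matrix of rank at most $n$ and norm at most $2+2\sqrt\lambda\le4\sqrt{M/n}$. By Lemma 2,

$$\mathbb E\|\Phi_\Upsilon N_0\|_4^4=\sum_{i,j\in\Upsilon}\mathbb E(\phi_i^{\mathrm T}G_0\phi_j)^2\le M+16M^2/n.$$

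Thus $\mathbb E[\beta]_4^4=O(M^2/n)$. The second bound of Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb EX=O(1)$. Since $[e]_2\le1+\sqrt X$ by (7), we get $\mathbb E\|e\|^2=O(1)$ from (4).

By (6), $[\beta]^2=O(W(\kappa_0+L)M/n)$. Both matrices in $X$ have rank at most $n$, so

$$X=O\big(\kappa W(\kappa_0+L)\big),\qquad n[e]^2=O\big(\kappa_0+\kappa W(\kappa_0+L)\big).$$

This completes the first claim and shows that $\mathbb E[e]^4\lesssim n^{-2}$.

For the second claim, replace one basis example by an independent copy, and let $e'$ be the new residual. Each of $\Pi$, $\sum\phi_i\phi_i^{\mathrm T}$, and the coefficient matrix of $\sum y_i\phi_i$ changes by rank at most two. The rank of a change is subadditive under products and is preserved by inversion. By (1), the coefficient matrices of $e$ and $e'$ therefore differ by rank at most ten.

It follows that $\|e\|^2-\|e'\|^2$ is a quadratic form in $\zeta$ of nuclear norm at most $20([e]^2+[e']^2)$. By (4), its second moment is $\lesssim n^{-2}$. Jensen's inequality and the Efron–Stein inequality over the $n$ basis examples prove the claim.

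Finally, (1) gives $\|h\|^2\le(\kappa/M)\sum_iy_i^2$, which proves the third claim. □

## 3 Fast Computation of Forecasts for Sparse RLS

Suppose that we have $m=n+3\ell$ examples, where $\mu/\log n\le\ell\le\mu$. We divide them into the basis $B$ and three sets of size $\ell$: a preconditioning set $J$, a working set $F$, and a hold-out set $H$. Let

$$t=\mu/\ell,\qquad Q=t(C_J+LI),\qquad z_i=Q^{-1/2}\psi_i,$$

$$A_0=Q^{-1}+\frac1\lambda\sum_{i\in B}z_iz_i^{\mathrm T},\qquad g_0=\frac1\lambda\sum_{i\in B}\bar y_iz_i-Q^{-1/2}v_0.$$

For a set $\Upsilon$ of further examples, put $S=\sum_\Upsilon z_iz_i^{\mathrm T}$ and $g=\sum_\Upsilon\bar y_iz_i$. By (7), the residual of sparse RLS trained with $B\cup\Upsilon$ at a hold-out example is

$$\bar y-z^{\mathrm T}(A_0+uS)^{-1}(g_0+ug),\qquad u=1/\lambda.\tag{8}$$

We now replace the inverse by a polynomial. Let $D=\lfloor(\log n)/100\rfloor$ and $a=1/(5tL)$. With the Chebyshev polynomial $T_D$, define

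$$r(\tau)=\frac{T_D(1+(a-\tau)/4)}{T_D(1+a/4)},\qquad p(\tau)=\frac{1-r(\tau)}{\tau}.$$

By the three-term recurrence, the absolute coefficients of each of $r$ and $p$ sum to at most $4^D$. Since $\operatorname{arccosh}(1+a/4)\ge\sqrt a/2$, there is an absolute $c>0$ such that

$$|r(\tau)|\le2e^{-D\sqrt a/2}\le2\varepsilon\quad\text{on }[a,7],\qquad \varepsilon:=\exp\big(-c\sqrt{(\log n)/t}\big).\tag{9}$$

Treating $u$ as a variable, we expand

$$\big(\bar y-z^{\mathrm T}p(A_0+uS)(g_0+ug)\big)^2=\sum_{d=0}^{2D}u^d\rho_d.\tag{10}$$

Let $\hat f_d(j)$ be the average of $\rho_d$ over $H$ when $\Upsilon$ consists of the first $j$ examples of $F$. Let $P_d$ be the polynomial of degree at most $d$ that agrees with $\hat f_d$ at the points $i\lfloor\ell/d\rfloor$, $0\le i\le d$, and let $P_0=\hat f_0(0)$. The forecast is

$$\widehat R=\sum_{d=0}^{2D}\lambda^{-d}P_d(M-n).\tag{11}$$

**Proposition 1.** *Assume (2) and $\mu/\log n\le\ell\le\mu$, and let $n$ be large. For every admissible problem, there is an event $\mathcal G$ of probability $1-O(n^{-9})$ such that*

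$$\mathbb E\big[|\widehat R-R|\,\mathbf 1_{\mathcal G}\big]=O\Big(\exp\big(-c\sqrt{\lambda\ell\log n/M}\big)\Big).$$

*The forecast uses only the labels and the $n\times m$ kernel matrix $K_B$ between the basis and the sample. It can be calculated in $O(mn^2)$ time.*

*Proof.* We first bound the bias and the variance, and then count the operations.

Let $\mathcal G$ be the event that $Z\le1/2$ in Lemma 1 both for the basis vectors and for $\psi_i$, $i\in J$. It depends only on the inputs in $B\cup J$, and we work on it from now on. It gives $\kappa_0\le L$ and

$$\tfrac12(\mu\Sigma_B+tLI)\preceq Q\preceq\tfrac32(\mu\Sigma_B+tLI),\qquad C_B\preceq3Q.\tag{12}$$

In particular, $\|A_0\|\le4$. For a new example, $\|z\|\le1$ and $\mathbb Ezz^{\mathrm T}\preceq(2/\ell)I$.

Let $f_d(j)$ be the expectation of $\rho_d$ given $w$, $B$, and $J$, when $\Upsilon$ consists of $j$ new examples. The quantity $\rho_d$ is a sum over $d$-tuples of indices in $\Upsilon$. The expectation of a term depends only on which indices coincide, and a pattern with $i$ distinct indices occurs $j(j-1)\cdots(j-i+1)$ times. Hence $f_d$ is a polynomial of degree at most $d$. Put

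$$\widetilde R=\sum_{d=0}^{2D}\lambda^{-d}f_d(M-n).$$

*Bias.* Let $\Upsilon$ consist of $M-n$ new examples, and let $A=A_0+S/\lambda$. Let $\tilde e$ be the residual function obtained by using $p(A)$ in place of $A^{-1}$ in (8). Then $\widetilde R-R_B$ is the conditional expectation of $\|\tilde e\|^2-\|e\|^2$.

The symmetric matrix $A'=G^{-1/2}Q^{-1}G^{-1/2}/\lambda$ has the same spectrum as $A=Q^{-1/2}G^{-1}Q^{-1/2}/\lambda$, and

$$\tilde e-e=\psi^{\mathrm T}Q^{-1/2}r(A)Q^{1/2}G^{1/2}\beta=\psi^{\mathrm T}G^{1/2}r(A')\beta.$$

Hölder's inequality for Schatten norms gives

$$[\tilde e-e]_2^2\le\|r(A)\|^2X.\tag{13}$$

Apply Lemma 1 to $\psi_i/\sqrt\lambda$, $i\in\Upsilon$. By (5) and (12), $\|A\|\le4+2W$. If $Z\le1/2$, then also $\mu\Sigma_B\preceq4C/\lambda+2LI$, so that $Q\preceq5tL(C/\lambda+I)$. In this case the spectrum of $A$ lies in $[a,7]$. By (9) and Lemma 3, the case contributes $O(\varepsilon^2)$ to the expectation of (13).

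The case $Z>1/2$ has probability $O(n^{-9})$, and we always have $\|r(A)\|\le(24W)^D$. By Hölder's inequality and Lemma 3, its contribution is $\lesssim48^{2D}n^{-9/2}$, which is $O(\varepsilon^2)$.

Thus $\mathbb E[\|\tilde e-e\|^2\mathbf 1_{\mathcal G}]=O(\varepsilon^2)$ by (4). Since $\mathbb E\|e\|^2=O(1)$, we obtain

$$\mathbb E\big[|\widetilde R-R_B|\,\mathbf 1_{\mathcal G}\big]=O(\varepsilon).\tag{14}$$

*Variance.* Fix the inputs in $B\cup J$, and let $\Upsilon$ consist of the first $j$ examples of $F$. Let $W$ be the larger of the variables obtained from Lemma 1 for $\psi_i$, $i\in F$, and from (6) for $F$. Put $\nu=2W/t$ and $\sigma=\sqrt{\ell/n}$. The quantities $t$, $1/\nu$, $1/\sigma$, and $D$ are all $\lesssim1$. By (5), (6), and (12),

$$\|S\|\le\nu,\qquad [g]\le\|S\|^{1/2}[\bar Y_F]\lesssim\nu\sigma,\qquad [g_0]=O(1)\lesssim\sigma.$$

These bounds also hold for subsets of $\Upsilon$.

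Let $V_d$ be the coefficient of $u^d$ in $p(A_0+uS)(g_0+ug)$. It is a linear combination of products, with absolute coefficients summing to at most $4^D5^D=20^D$. Apart from copies of the contraction $A_0/4$, each product has either $d$ factors $S$ applied to $g_0$, or $d-1$ factors $S$ applied to $g$.

Deleting example $i$ changes $S$ by $z_iz_i^{\mathrm T}$ and $g$ by $\bar y_iz_i$. Marking the result by a superscript $i$ and changing one factor at a time, we get

$$[V_d]\lesssim20^D\nu^d\sigma,\qquad [V_d-V_d^i]_1\lesssim20^D\nu^d\sigma\|z_i\|.$$

The coefficients of the residual function are $e_0=\phi^{\mathrm T}(w-v_0)-z^{\mathrm T}V_0$ and $e_d=-z^{\mathrm T}V_d$ for $d\ge1$. Since $\sigma/\sqrt\ell=n^{-1/2}$ and $\kappa_0\le L$,

$$[e_d]\lesssim20^D\nu^dn^{-1/2},\qquad [e_d-e_d^i]_1\lesssim20^D\nu^dn^{-1/2}\|z_i\|.$$

Up to an additive constant, the expectation of $\rho_d$ over the hold-out example is $\sum_{d_1+d_2=d}\langle e_{d_1},e_{d_2}\rangle$. Deleting example $i$ changes this by a quadratic form in $\zeta$ of nuclear norm $\lesssim20^{2D}\nu^d\|z_i\|/n$. Because the span has dimension at most $n$,

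$$\sum_{i\in\Upsilon}\|z_i\|^2=\operatorname{tr}S\le n\nu.$$

We apply the Efron–Stein inequality given $w$, $B$, and $J$, and then average using (4). This shows that the working set contributes $\lesssim20^{4D}(4/t)^{2d}/n$ to the mean squared error of $\hat f_d(j)$.

At a single hold-out example, the coefficient of $u^d$ in the residual is a linear form in $\zeta$ of norm $\lesssim20^D\nu^d(1+\sigma\|z\|)$. Also, $\mathbb E\|z\|^4\le\mathbb E\|z\|^2\le2/\sigma^2$. Therefore $\mathbb E\rho_d^2\lesssim20^{4D}(4/t)^{2d}\sigma^2$, and averaging over $H$ divides this contribution by $\ell=n\sigma^2$. Altogether,

$$\mathbb E\big(\hat f_d(j)-f_d(j)\big)^2\lesssim20^{4D}(4/t)^{2d}/n.\tag{15}$$

For $d\ge1$, the interpolation points lie in $[0,M]$ and have spacing at least $\ell/(2d)$. The absolute Lagrange weights at $M-n$ thus sum to at most

$$\sum_{i=0}^d\frac{(2dM/\ell)^d}{i!\,(d-i)!}=\frac{(4dt\lambda)^d}{d!}\le(11\,t\lambda)^d.$$

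The power of $\lambda$ cancels against (11), and the power of $t$ against (15). Interpolation reproduces $f_d$ exactly. Hence the root mean square of $\widehat R-\widetilde R$ is $\lesssim(20\cdot44)^{2D}n^{-1/2}$, which is $O(n^{-1/3})$. Together with (14) and the second claim of Lemma 3, this proves the error bound.

*Complexity.* The columns of $(K_{BB}^{+})^{1/2}K_B$, where $+$ denotes the pseudoinverse, are coordinates for the $\psi_i$. Hence $v_0$, $Q$, $A_0$, $g_0$, and all $z_i$ are obtained in $O(mn^2)$ time. There are $O(D^2)$ interpolation points. For each of them, Horner's rule gives all $V_d$ with $O(D^2)$ matrix-vector products of cost $O(mn)$ each, and the evaluation on $H$ costs no more. The remaining work is therefore $O(mn\log^4n)=O(mn^2)$. □

The upper bound of Theorem 1 follows from Markov's inequality when $\ell$ is a sufficiently large multiple of $\log^2(1/\delta)\,\mu/\log n$. If $\mu=o(n\log n)$, we can choose $\ell=o(n)$ with $\ell\log n/\mu\to\infty$. In that case, $(1+o(1))n$ examples give an error tending to zero in probability.

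## 4 Lower Bounds for Forecasting

We now show that both terms in Theorem 1 are necessary. The proofs use the linear kernel and noise-free labels, and the estimator may see the inputs themselves. The coordinates of $w$ are zeros or independent random signs, so (3) holds.

In each proof we construct two random choices of an admissible problem. With probability $1-o(1)$, the value of $R$ lies in one of two intervals, determined by the choice, that are more than $2\delta$ apart. The two distributions of the sample have total variation distance $o(1)$. An estimator of accuracy $\delta$ would force this distance to be at least $1/2-o(1)$.

**Proposition 2.** *Let $0<\alpha<1$, assume (2), and let $n\ge n_0(\alpha)$. No estimator using at most $(1-\alpha)n$ examples has accuracy $\alpha/4000$.*

*Proof.* Let $m=\lfloor(1-\alpha)n\rfloor$, $s=\lfloor\alpha n/4\rfloor$, and $\mathcal F=\mathbb R^m\oplus\mathbb R^s$. The target is zero on the first summand and has random signs on the second. Draw a matrix $U$ uniformly from the $s\times m$ contractions.

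Each *ordinary* point $(0,\mathbf e_j)$, $j\le s$, has probability $1/(2n)$. With the remaining probability, the input is a *short* point

$$\gamma\,(\omega,\ \gamma U\omega+\theta\omega'),$$

where $\omega$ and $\omega'$ are independent and uniform in the unit balls of $\mathbb R^m$ and $\mathbb R^s$. We compare $\theta=0$ with a small $\theta\in(0,1]$. We take $\gamma>0$ so small that all inputs and labels have norm at most one.

By Hoeffding's inequality, the basis contains at least $m+s$ short points except with probability exponentially small in $n$. By the third claim of Lemma 3, the exception contributes $o(1)$ to $R$. Otherwise, the short basis vectors almost surely span $\mathcal F$ if $\theta>0$, and the graph of $\gamma U$ if $\theta=0$.

Let $\gamma\to0$ with $n$, $M$, and $\lambda$ fixed. The short points disappear from the loss and from the test error, and the graph tends to $\mathbb R^m\oplus0$. Suppose that ordinary point $j$ occurs $a_j$ times in the training set. If $\theta>0$, its squared residual tends to $(\lambda/(\lambda+a_j))^2$. If $\theta=0$, the limit is the same when the point is a basis vector, and is $1$ otherwise. These limits are uniform in $U$, $\theta$, and $w$.

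Point $j$ is absent from the basis with probability at least $1/2$. Its count among the other training examples is independent of this event, and is binomial with mean at least $M/(4n)\ge\max(\lambda/4,1/2)$. By the Paley–Zygmund inequality, the count is at least $\lambda/8$ with probability at least $1/12$. When both events occur, the two limits differ by at least $1-(8/9)^2>1/5$. For small enough $\gamma$, the two ranges of $R$ are therefore separated by

$$\frac{s}{2n}\cdot\frac12\cdot\frac1{12}\cdot\frac15-o(1)>\frac{\alpha}{1000}.$$

Fix such a $\gamma$. The sample contains at most $m$ short points. Generate $m$ of them in advance, and collect their vectors $\omega$ and $\omega'$ as the columns of $\Omega$ and $\Omega'$. The square matrix $\Omega$ is almost surely invertible, so $\gamma U\Omega$ has a density given $\Omega$ and $\Omega'$.

Translation is continuous in $L^1$. By dominated convergence, the total variation distance between $(\Omega,\gamma U\Omega)$ and $(\Omega,\gamma U\Omega+\theta\Omega')$ tends to zero with $\theta$. The labeled sample is generated from these pairs by the same rule in both cases. A sufficiently small $\theta$ completes the proof. □

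In the next construction, the short points make additional directions available, and rare examples determine whether the learner can use them.

**Proposition 3.** *There is an absolute $c>0$ with the following property. If (2) holds, $n$ is large, and $\mu\ge n\log n$, then no estimator using $m\le c\mu/\log n$ examples has accuracy $10^{-4}$.*

*Proof.* We first construct two distributions with equal moments. In this proof, let $D=\lceil\log n\rceil$, $u_1=4000$, and $V=4000u_1$. Let $\tau_0,\dots,\tau_D$ be the Chebyshev extremal points of $[V,V(1+D^2)]$, and let $l_i$ be the Lagrange weights for evaluation at $u_1$. These weights alternate in sign, so

$$\sum_i|l_i|\le T_D(1+2/D^2)\le\cosh2<4.$$

Put $\alpha_i=u_1l_i/\tau_i$. For every polynomial $P$ of degree at most $D$, interpolating $(P(\tau)-P(0))/\tau$ gives

$$P(u_1)-P(0)=\sum_i\alpha_i\big(P(\tau_i)-P(0)\big).$$

Write $\Delta_\tau$ for a point mass and $\alpha_i^\pm$ for the positive and negative parts of $\alpha_i$. The measures

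$$\Delta_0+\sum_i(\alpha_i^+\Delta_{\tau_i}+\alpha_i^-\Delta_0)\qquad\text{and}\qquad\Delta_{u_1}+\sum_i(\alpha_i^-\Delta_{\tau_i}+\alpha_i^+\Delta_0)$$

then have equal moments of orders $0,\dots,D$. Normalize them to probability distributions $\pi_0$ and $\pi_1$. Their common mean is at most $4u_1$, and they give probability at least $0.999$ to $0$ and $u_1$, respectively.

Let $s=\lfloor n/4\rfloor$, $\mathcal F=\mathbb R^s\oplus\mathbb R^s$, and $\theta^2=1000n/\mu=o(1)$. The target has random signs on the first summand and is zero on the second. Draw $U_1,\dots,U_s$ independently from $\pi_0$, or independently from $\pi_1$. Put $\eta=\sum_jU_j/\mu$. Since $\mathbb E\eta=O(1/\log n)$, we may assume $\eta\le1/2$ and define the problem arbitrarily otherwise.

The *rare* point $(0,\mathbf e_j)$ has probability $U_j/\mu$. Given that an input is not rare, it equals each *ordinary* point $(\mathbf e_j/2,\theta\mathbf e_j)$ with probability $1/(2n)$. Otherwise it is a *short* point, uniform in the ball of radius $\gamma$ of the second summand. Each ordinary point thus has probability $q\in[1/(4n),1/(2n)]$ and a label $y=\pm1/2$. All other labels are zero.

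*The errors are separated.* Short points have probability at least $7/16$. Hence the short basis vectors span the second summand, apart from an exponentially unlikely event that contributes $o(1)$ to $R$ by Lemma 3. As $\gamma\to0$, training separates into $s$ problems,

$$\min_{v_1,v_2}\ a\varrho^2+bv_2^2+\lambda(v_1^2+v_2^2),\qquad \varrho=y-v_1/2-\theta v_2.$$

Here $a$ and $b$ are the training counts of the $j$th ordinary and rare points, and $v_1=0$ is imposed if the ordinary point is not in the basis. Problem $j$ contributes $E_j=q\varrho^2+(U_j/\mu)v_2^2$ to the test error. We fix $\gamma$ so small that passing to this limit changes $R$ by $o(1)$.

Shifting an index in the multinomial probabilities gives

$$\mathbb E\frac{a}{b+1}\le\frac{q\mu}{U_j}\quad(U_j>0),\qquad \mathbb E\frac1{a+1}\le\frac1{Mq}.$$

We use these inequalities in three cases.

- For any $U_j$, comparison with $v_1=v_2=0$ gives $\varrho^2\le y^2$ and $v_2^2\le ay^2/(b+1)$. Hence $\mathbb EE_j\le2qy^2\le y^2/n$.
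- If $U_j=0$, comparison with $(0,y/\theta)$ gives $a\varrho^2\le\lambda y^2/\theta^2$. Together with $\varrho^2\le y^2$, this yields $\varrho^2\le2\lambda y^2/((a+1)\theta^2)$. Hence $\mathbb EE_j\le0.002\,y^2/n$.
- If $U_j=u_1$, then $\mathbb E[a\theta^2/(b+1)]\le1/8$. With probability at least $1/4$, this ratio is at most $1/2$ and the ordinary point is outside the basis. Then $\varrho/y=1-a\theta^2/(a\theta^2+b+\lambda)\ge1/2$. Hence $\mathbb E[q\varrho^2]\ge y^2/(64n)$.

Since $\varrho^2\le1/4$, excluding the exponentially unlikely event changes the sum of the last bounds by $o(1)$. With probability $1-o(1)$, at least $0.998s$ of the $U_j$ equal $0$ under $\pi_0$, and at least $0.998s$ equal $u_1$ under $\pi_1$. As $sy^2/n\to1/16$, we then have $R\le3\cdot10^{-4}$ in the first case and $R\ge9\cdot10^{-4}$ in the second.

*The samples are close.* Given the counts of the rare points, the labeled sample has the same distribution in both cases. The total variation distance between $\mathrm{Bin}(m,\eta)$ and $\mathrm{Poi}(m\eta)$ is at most $\eta$ [14]. At a cost of $o(1)$, we may therefore replace the counts by independent Poisson variables with means $mU_j/\mu$.

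These means are at most $\Lambda=mV(1+D^2)/\mu$, and $\Lambda\le D/50$ if $c$ is small enough. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $D$ agree under $\pi_0$ and $\pi_1$. For one count, the total variation distance is therefore at most

$$\sum_{i>D}\frac{(2\Lambda)^i}{i!}\le\sum_{i>D}9^{-i}\le n^{-2}.$$

Summing over the $s$ independent counts completes the proof. □

Proposition 2 with $\alpha=1/2$ gives $m^*\ge n/2$. This proves the lower bound of Theorem 1 when $\mu<n\log n$, and Proposition 3 proves it otherwise.

We finally note that the upper bound fails if (3) is replaced by mere boundedness of the labels. Take the linear kernel on the real line and $\mu\ge100$. If every example is $(x,y)=(\mu^{-1/2},1)$, then $R=1/4$. Now let the example $(1,0)$ occur with probability $10/\mu$. By the multinomial bound above, the mean prediction at $\mu^{-1/2}$ is at most $1/10$, so $R\ge0.9^3>0.7$. The two samples are within total variation distance $10m/\mu$, and hence at least $M/(20\lambda)$ examples are needed.

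## 5 Conclusion

We considered how many examples are needed to forecast the hold-out error of sparse RLS with $M$ training examples and $n$ random basis vectors. For bounded kernels, under (2) and (3), the worst-case answer at a small fixed accuracy and for large $n$ is $\Theta(n+M/(\lambda\log n))$. When $M/\lambda=o(n\log n)$, the threshold is sharp: $(1+o(1))n$ examples give a vanishing error, and $(1-\alpha)n$ examples do not for any fixed $\alpha>0$.

The forecast uses the same kernel values as ordinary training with the $m$ available examples and has the same $O(mn^2)$ complexity. The constants in our proofs are large, so (11) establishes the sample complexity but is not yet a practical procedure. The optimal dependence on the accuracy and the case of adaptively selected basis vectors remain open.
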